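\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}

\begin{document}

\title{Importance Sampling with Dimension-Free Relative Error for the Tails of Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small tail probabilities of Gaussian quadratic forms are often needed in high dimension. For the left tail of a positive form in $N$ variables, Ben Issaid, Alouini, and Tempone gave an importance sampling estimator whose relative second moment is bounded as the threshold tends to zero, with a bound that is exponential in $N$. We give an estimator whose relative second moment is at most $17$ for every dimension, spectrum, mean, and threshold. A second estimator covers both tails of all forms, definite or not. It never exceeds an absolute multiple of the true probability, and its relative variance is at most an absolute constant divided by an effective dimension. For well-conditioned positive forms, this is $\mathcal{O}(1/N)$, uniformly in the mean and the threshold. Both estimators are unbiased and cost $\mathcal{O}(N)$ operations per run. No Gaussian biased density can achieve either guarantee.
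\end{abstract}

\begin{IEEEkeywords}
Importance sampling, Gaussian quadratic forms, high dimension, bounded relative error, vanishing relative error, exact sampling.
\end{IEEEkeywords}

\section{Introduction}
Outage probabilities of diversity receivers, $p$-values of genetic association tests, and portfolio loss probabilities can all be written as tails of quadratic forms in Gaussian random variables (RVs). The number $N$ of variables can reach several thousand. Deterministic methods for these tails include numerical inversion \cite{Imhof} and saddle-point approximation \cite{Kuonen}, and are surveyed in \cite{Ahmed}. Sampling methods give unbiased estimates and also describe the Gaussian vector on the rare event. Since naive Monte Carlo (MC) needs a number of runs inversely proportional to the probability, one turns to importance sampling (IS).

Ben Issaid, Alouini, and Tempone \cite{BAT} treated the left tail of a positive form with a shifted and scaled Gaussian density. Their main result is that the relative second moment of the estimator remains bounded when the threshold tends to zero and the form is fixed. For centered vectors their bound is $(\pi e/2)^N$, and they point out that it gives no useful information for large $N$.

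Growing dimension has been studied mainly for sums of independent and identically distributed (i.i.d.) RVs. There, exponential tilting typically has a relative variance of order $\sqrt N$, and Blanchet, Leder, and Glynn \cite{BLG} removed this growth by a state-dependent tilt. Dey, Juneja, and Agarwal \cite{DJA} obtained vanishing relative error by sampling an inversion integral. These results concern a fixed summand distribution in the large deviations regime. For left tails of i.i.d. sums, Ben Rached \emph{et al.} \cite{BenRached} approximately matched exponential tilting with Gamma densities. Recently, Wang, Katsevich, and Tong \cite{WKT} proved non-asymptotic bounds for general Gaussian rare events dominated by one point. Their bounds hold on an event of high probability and depend on the dimension, the rarity, and the geometry of the boundary. We know of no earlier IS scheme whose relative error is bounded over all Gaussian quadratic forms, or even over the positive ones.

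\noindent\textbf{Contributions:} We strengthen the result of \cite{BAT} while keeping its cost of $\mathcal{O}(N)$ operations per run. $(i)$ For positive forms, we replace the exponential and asymptotic bound by the constant $17$, valid for all values of the parameters (Proposition \ref{p:17}). $(ii)$ For arbitrary forms, we construct an estimator that is at most an absolute multiple of the true probability and has relative variance $\mathcal{O}(1/\kappa)$, where $\kappa\ge1$ is an explicit effective dimension. This is our main result (Proposition \ref{p:main}). For positive forms, its relative error vanishes both when the stable rank grows and when the threshold tends to zero. $(iii)$ We show that every Gaussian biased density has a relative second moment of order at least $\sqrt N$ at small thresholds (Proposition \ref{p:gauss}).

Section \ref{s:setting} normalizes the problem and bounds the probability from below. Section \ref{s:review} collects the IS notions that we use. The estimators are constructed and analyzed in Section \ref{s:scheme}, and compared with other sampling methods in Section \ref{s:compare}. Bold symbols stand for vectors and matrices, $|\cdot|$ is the Euclidean norm, and $\circ$ is the entrywise product. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes an absolute constant that may change from line to line.

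\section{Problem Setting}\label{s:setting}
Consider $\bm X\sim\mathcal N(\bm\mu,\bm\Sigma_X)$ with $\bm\Sigma_X$ positive definite, a non-zero real symmetric matrix $\bm\Sigma$, and a real threshold $\gamma_0$. Diagonalizing $\bm\Sigma_X^{1/2}\bm\Sigma\bm\Sigma_X^{1/2}$ as in \cite{BAT} gives
\begin{align}
P=\PP(\bm X^T\bm\Sigma\bm X\le\gamma_0)=\PP(S_N\le\gamma_0),\qquad S_N=\sum_{i=1}^N\lambda_i(Z_i+\alpha_i)^2,
\end{align}
with independent standard Gaussian RVs $Z_i$. We discard zero eigenvalues, order the others as $\lambda_1\ge\dots\ge\lambda_N$, and assume only that $P>0$. The form is called \emph{positive} if $\lambda_N>0$.

\begin{remark}
Replacing $(\bm\Sigma,\gamma_0)$ by $(-\bm\Sigma,-\gamma_0)$ gives the right tail. Hermitian forms in complex Gaussian vectors are covered by separating real and imaginary parts.
\end{remark}

We first apply an exponential tilt, a standard step for quadratic forms \cite{GHS}. On the interval of those $\theta>0$ for which $1+2\theta\lambda_N>0$, let
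\begin{align}
\mathcal M(\theta)=\E[e^{-\theta S_N}]=\prod_{i=1}^N(1+2\theta\lambda_i)^{-1/2}\exp\left(-\frac{\theta\lambda_i\alpha_i^2}{1+2\theta\lambda_i}\right).
\end{align}
The function $\log\mathcal M(\theta)+\theta\gamma_0-\log\theta$ is strictly convex and tends to infinity at both ends of the interval. At the right end, this follows from $\mathcal M\to\infty$ if $\lambda_N<0$, and from $\mathcal M(\theta)\ge e^{-\theta\gamma_0/2}\PP(S_N\le\gamma_0/2)$ if the form is positive. From now on, $\theta$ is its minimizer. Define
\begin{align}
a_i=\frac{2\theta\lambda_i}{1+2\theta\lambda_i}<1,\qquad b_i=\frac{\alpha_i}{\sqrt{1+2\theta\lambda_i}},\qquad T(\y)=\frac12\sum_i a_iy_i^2 .
\end{align}
Let $\nu_0$ be the density of $\mathcal N(\bm b,\bm I)$, with probability $\PP_0$ and expectation $\E_0$. Under $\nu_0$, the mean and variance of $T$ are
\begin{align}
m=\frac12\sum_i a_i(1+b_i^2),\qquad v=\sum_i a_i^2\left(b_i^2+\frac12\right),
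\end{align}
and we put $\sigma=\sqrt{1+v}$. Note that $|a_i|\le\sqrt{2v}$.

The vector with entries $Y_i=\sqrt{1+2\theta\lambda_i}\,(Z_i+\alpha_i)$ satisfies $T(\bm Y)=\theta S_N$, and it has density $\nu_0$ after tilting by $e^{-\theta S_N}/\mathcal M(\theta)$. The first-order condition for $\theta$ therefore says that $\tau=\theta\gamma_0$ equals $m+1$. Undoing the tilt, we get
\begin{align}
P=Kp,\qquad K=\mathcal M(\theta)e^{\tau},\qquad p=\E_0[f(T)],\qquad f(s)=e^{s-\tau}\ind_{(s\le\tau)} .
\end{align}
The factor $K$ is explicit, so it remains to estimate $p$. Under the original measure, the density of $\bm Y$ given $S_N\le\gamma_0$ is $\nu_\star=f(T)\nu_0/p$. We write $\PP_\star$ and $\E_\star$ for this law. Finally, the \emph{effective dimension} is
\begin{align}
\kappa=\frac{2v}{\max_i a_i^2}\ge\frac{\sum_i a_i^2}{\max_i a_i^2}\ge1 .
\end{align}

\begin{remark}\label{r:kappa}
For a positive form, let $r=\sum_i\lambda_i^2/\lambda_1^2$ be the stable rank. Let $n$ be the largest index with $n\lambda_n\ge2\gamma_0$, and $n=0$ if there is none. Then
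\begin{align}
\kappa\ge\max\{r,n/4\}.
\end{align}
The first bound follows from $a_i/a_1\ge\lambda_i/\lambda_1$. For the second, if $n\ge1$, then $\theta\gamma_0>m\ge na_n/2$ gives $1+2\theta\lambda_n>n\lambda_n/\gamma_0\ge2$. Thus $1/2<a_i<1$ for $i\le n$.
\end{remark}

The efficiency proofs need a lower bound on $p$ that loses no factor depending on $N$. The vector field used to obtain it is the one behind the density formula of Nourdin and Viens \cite{NV}.

\begin{proposition}\label{p:lower}
For every form, $p\ge1/(125\,\sigma)$. For a positive form, $p\ge1/(\sqrt{2\pi e}\,\sigma)$.
\end{proposition}
\begin{proof}
Under $\PP_0$, let $E$ be an independent standard exponential RV and let $R=T+E-\tau$. Then $R$ has mean $0$ and variance $\sigma^2$. Its density $h(s)=\E_0[f(T-s)]$ is continuous because $T$ has no atoms, and $h(0)=p$.

Suppose that the form is positive. Since $0<a_i<1$, the function $e^{T(\y)-s-\tau}\nu_0(\y)\ind_{(T(\y)\le s+\tau)}$ is log-concave in $(\y,s)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $h$ is log-concave. By Jensen's inequality, and because the Gaussian law maximizes entropy for a given variance,
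\begin{align*}
\log h(0)\ge\E[\log h(R)]\ge-\tfrac12\log(2\pi e\sigma^2).
\end{align*}

For a general form, represent $E$ by two additional coordinates with $a_i=1$ and $b_i=0$. With a standard Gaussian $\bm z\in\mathbb R^{N+2}$, we then have
\begin{align*}
R=\sum_i a_i\left(b_iz_i+\tfrac12(z_i^2-1)\right),\qquad \sigma^2=\sum_i v_i,\qquad v_i=a_i^2\left(b_i^2+\tfrac12\right).
\end{align*}
The $i$th summand has fourth cumulant $3a_i^4(1+4b_i^2)\le12v_i^2$. Hence $\E R^4\le15\sigma^4$, and H\"older's inequality gives $\E|R|\ge\sigma/\sqrt{15}$.

Consider the operator $\mathcal D=\sum_i a_i(b_i+z_i/2)\,\partial/\partial z_i$. Gaussian integration by parts gives $\E[\mathcal DF]=\E[RF]$ whenever $F$ is locally Lipschitz and its gradient has polynomial growth. We have
\begin{align*}
\mathcal DR=\sum_i a_i^2\left(b_i+\tfrac{z_i}2\right)(b_i+z_i),\qquad
\mathcal D^2R=\sum_i a_i^3\left(b_i+\tfrac{z_i}2\right)\left(\tfrac{3b_i}2+z_i\right).
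\end{align*}
The $i$th term of $\mathcal DR$ has second moment $v_i^2+a_i^4(\frac94b_i^2+\frac12)\le4v_i^2$, so $\|\mathcal DR\|_2\le2\sigma^2$. By the Cauchy--Schwarz inequality, the $i$th term of $\mathcal D^2R$ has absolute mean at most $\frac32|a_i|v_i$, so $\E|\mathcal D^2R|\le3\sigma^3/\sqrt2$.

Let $\chi$ be the distribution function of the uniform law on $[0,\delta]$. The choices $F=\chi(R)$ and $F=\chi(R)\mathcal DR$ give
\begin{align*}
\E[\chi'(R)\mathcal DR]=\E[R\chi(R)],\qquad
\E[\chi'(R)(\mathcal DR)^2]=\E[\chi(R)(R\,\mathcal DR-\mathcal D^2R)].
\end{align*}
The choice $F=\mathcal DR$ shows that $R\,\mathcal DR-\mathcal D^2R$ has mean zero. The last expectation is therefore at most half the absolute mean of this RV. By the Cauchy--Schwarz inequality,
\begin{align*}
\big(\E[R\chi(R)]\big)^2\le\E[\chi'(R)]\cdot\tfrac12\left(2+\tfrac3{\sqrt2}\right)\sigma^3 .
\end{align*}
As $\delta\to0$, the left side tends to $(\E|R|)^2/4\ge\sigma^2/60$, and $\E[\chi'(R)]\to p$. Since $30(2+3/\sqrt2)<125$, the claim follows.
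\end{proof}

\section{Review of IS}\label{s:review}
We call a random pair $(\y,L)$ with $L\ge0$ a \emph{weighted sample} if
\begin{align}\label{e:valid}
\E[L\psi(\y)]=p\,\E_\star[\psi]\qquad\text{for all measurable }\psi\ge0 .
\end{align}
The usual example is a draw from a biased density $q$, with $L=f(T)\nu_0/q$. The likelihood ratio may also be taken on a space that contains auxiliary variables. In either case $W=KL$ has mean $P$, and the average of $M$ independent runs has relative root mean square error
\begin{align}\label{e:rmse}
\sqrt{\frac1M\left(\frac{\E[W^2]}{P^2}-1\right)} .
\end{align}
The relative error is said to be \emph{bounded} if the relative second moment $\E[W^2]/P^2$ stays bounded, and \emph{vanishing} if it tends to $1$.

We count as one operation each arithmetic operation, each uniform variate, and each evaluation of an elementary function, $\Phi$, or $\Phi^{-1}$. The diagonalization and the scalar minimization defining $\theta$ are done once, before sampling.

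Two of our samplers draw a value for the form and then deform a Gaussian vector until the form takes that value. This device goes back to Trotter and Tukey \cite{TT}; see also \cite{LT}. We need the following version.

\begin{proposition}\label{p:change}
Let $F$ be a smooth function on $\mathbb R^N$. Let $\Psi_t$ be affine maps of $\mathbb R^N$, depending smoothly on $t$, with Jacobian determinants $d_t$. Let $\mathcal G$ be a Borel set of pairs $(\x,t)$ whose sections at fixed $\x$ are intervals, and on which $d_t>0$ and $\partial_tF(\Psi_t\x)>0$. Draw $\x$ and $s$ independently from densities $\nu$ and $g$. If $F(\Psi_t\x)=s$ for some $t$ with $(\x,t)\in\mathcal G$, return $(\y,t)=(\Psi_t\x,t)$; otherwise, report failure. On $\mathcal G'=\{(\Psi_t\x,t):(\x,t)\in\mathcal G\}$, the output has the sub-probability density
\begin{align}\label{e:q}
q(\y,t)=\nu(\x)\,g(F(\y))\,\frac{\partial_tF(\Psi_t\x)}{d_t},\qquad \x=\Psi_t^{-1}\y .
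\end{align}
\end{proposition}
\begin{proof}
The solution $t$ is unique by monotonicity. Change variables from $s$ to $t$ at fixed $\x$, and then from $\x$ to $\y$ at fixed $t$.
\end{proof}

\section{Proposed IS Schemes}\label{s:scheme}
Under $\nu_0$, the RV $T$ fluctuates on the scale $\sqrt v$, whereas $f$ selects a window of width about one. Tilting alone thus loses a factor of order $\sigma$. Each scheme below recovers this factor by moving the sample into the window.

\subsection{An explicit constant for positive forms}
Assume that the form is positive, and let $\bm A=\operatorname{diag}(a_1,\dots,a_N)$. We integrate exactly along a line, as in line sampling \cite{KPS}. To choose the line, we split the Gaussian vector into two independent parts. The first part determines a gradient direction, and we integrate over the component of the second part in that direction.

Draw independent standard Gaussian vectors $\bm g_1,\bm g_2$, and set
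\begin{align}
\bm h=\frac{\bm A(\bm b+\bm g_1/\sqrt2)}{\sqrt2},\qquad \bm u=\frac{\bm h}{|\bm h|},\qquad
\y_0=\bm b+\frac{\bm g_1+(\bm I-\bm u\bm u^T)\bm g_2}{\sqrt2}.
\end{align}
Along the line $\y_\xi=\y_0+\xi\bm u/\sqrt2$, we have
\begin{align}
T(\y_\xi)=T(\y_0)+\beta\xi+\tfrac12\zeta\xi^2,\qquad \beta=\frac{\bm u^T\bm A\y_0}{\sqrt2},\qquad \zeta=\frac{\bm u^T\bm A\bm u}2\in\left(0,\tfrac12\right).
\end{align}
The weight is $L=\int f(T(\y_\xi))\phi(\xi)\,d\xi$. It is zero unless $T(\y_\xi)=\tau$ has two real roots $\xi_-<\xi_+$, in which case
\begin{align}\label{e:line}
L=\frac{1}{\sqrt{1-\zeta}}\exp\left(T(\y_0)-\tau+\frac{\beta^2}{2(1-\zeta)}\right)
\left[\Phi\left(\frac{(1-\zeta)\xi-\beta}{\sqrt{1-\zeta}}\right)\right]_{\xi=\xi_-}^{\xi=\xi_+}.
\end{align}
One run takes $\mathcal O(N)$ operations. If a weighted sample is wanted, draw $\xi$ from the truncated Gaussian density $f(T(\y_\xi))\phi(\xi)/L$ and return $(\y_\xi,L)$.

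\begin{proposition}\label{p:17}
For every $N$, every positive form, every mean, and every $\gamma_0>0$, the estimator $W=KL$ defined by \eqref{e:line} is unbiased and satisfies
\begin{align}
\frac{\E[W^2]}{P^2}\le17 .
\end{align}
\end{proposition}
\begin{proof}
If $\xi$ is an independent standard Gaussian RV, then $\y_\xi$ has density $\nu_0$. Hence $\E L=p$. Also $0\le L\le1$, so for $v\le15.9$ Proposition \ref{p:lower} gives
\begin{align*}
\E[L^2]/p^2\le1/p\le\sqrt{2\pi e\cdot16.9}<17 .
\end{align*}

Assume now that $v>15.9$. The function $F(s)=\min\{1,e^{s-\tau}\}$ satisfies $F'=f$ almost everywhere and $0\le F-\zeta f\le1$. Integration by parts in $\xi$ gives
\begin{align*}
\beta L=\int\xi\,(F-\zeta f)(T(\y_\xi))\,\phi(\xi)\,d\xi ,
\end{align*}
so $|\beta|L\le1/\sqrt{2\pi}$. Together with $L\le1$, this yields
\begin{align}\label{e:L2}
L^2\le\frac2{1+2\pi\beta^2}=\frac1\pi\int_0^\infty e^{-s/(2\pi)}e^{-s\beta^2}\,ds .
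\end{align}

If $G$ is a Gaussian RV with variance at most $w$, the formula for $\E e^{-sG^2}$ and the inequality $\log(1+z)\ge z/(1+z)$ give
\begin{align}\label{e:lap}
\E[e^{-sG^2}]\le\exp\left(-\frac{s\,\E[G^2]}{1+2sw}\right),\qquad s\ge0 .
\end{align}
Given $\bm g_1$, the RV $\beta$ is Gaussian with mean $|\bm h|$ and variance $\frac14\big(|\bm A\bm u|^2-(\bm u^T\bm A\bm u)^2\big)$. The expression in parentheses is the variance of the numbers $a_i\in(0,1)$ under the probabilities $u_i^2$, so the conditional variance of $\beta$ is at most $1/16$. The entries of $\bm h$ are independent Gaussian RVs with variances at most $1/4$, and $\E|\bm h|^2=v/2$. Applying \eqref{e:lap} first to $\beta$ and then to each entry of $\bm h$, we obtain
\begin{align*}
\E[e^{-s\beta^2}]\le\E\left[\exp\left(-\frac{s|\bm h|^2}{1+s/8}\right)\right]\le e^{-v\Omega(s)},\qquad \Omega(s)=\frac{s}{2(1+5s/8)} .
\end{align*}
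With $z=5s/8$, we have $2\Omega'(s)=(1+z)^{-2}$ and
\begin{align*}
2\log(1+z)\le\frac{2z}{\sqrt{1+z}}\le\frac z4+\frac{4z}{1+z}\le\frac s{2\pi}+5\Omega(s).
\end{align*}
Thus $e^{-s/(2\pi)}\le2\Omega'(s)e^{5\Omega(s)}$, and \eqref{e:L2} gives
\begin{align*}
\E[L^2]\le\frac2\pi\int_0^\infty\Omega'(s)e^{-(v-5)\Omega(s)}\,ds\le\frac2{\pi(v-5)} .
\end{align*}
By Proposition \ref{p:lower}, $\E[L^2]/p^2\le4e(1+v)/(v-5)\le4e\cdot16.9/10.9<17$.
\end{proof}

\subsection{Bounded weights for all forms}\label{s:bounded}
We now allow eigenvalues of both signs. Consider the scalings
\begin{align}
(\Psi_t\x)_i=\sqrt{1+ta_i}\,x_i,\qquad d_t=\prod_i\sqrt{1+ta_i},
\end{align}
defined when all $1+ta_i$ are positive. They change $T$ linearly:
\begin{align}\label{e:linear}
T(\Psi_t\x)=T(\x)+tD(\x),\qquad D(\x)=\frac12\sum_i a_i^2x_i^2 .
\end{align}
By \eqref{e:q}, points with a small slope $D$ would receive large weights. We therefore stratify according to $D$ and give each stratum its own Gaussian density. Let $J=\lceil\log_2\sigma\rceil\ge1$, and partition $\mathbb R^N$ into
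\begin{gather*}
\mathcal A_0=\{D>\sigma^2/4\},\qquad \mathcal A_J=\{D\le4^{-J}\sigma^2\},\\
\mathcal A_j=\{4^{-j-1}\sigma^2<D\le4^{-j}\sigma^2\},\quad 0<j<J .
\end{gather*}
Put $\eta_0=0$ and $\eta_j=2^j/(8\sigma)<1/4$ for $1\le j\le J$, and define
\begin{align}
H_j=\eta_j(T-m)+2\eta_j^2D,\qquad \mathcal Z_j=\E_0[e^{-H_j}],\qquad \nu_j=\nu_0\,e^{-H_j}/\mathcal Z_j .
\end{align}
Write $z_i=\eta_ja_i$ and $k_i=1+z_i+2z_i^2>0$. Under $\nu_j$, the coordinates are independent with laws $\mathcal N(b_i/k_i,1/k_i)$, and
\begin{align}\label{e:Z}
\log\mathcal Z_j=\frac12\sum_i\left[z_i-\log k_i+b_i^2\left(z_i-1+\frac1{k_i}\right)\right].
\end{align}
Finally, let
\begin{align}
\delta(\y)=\frac1{3\sqrt{\sigma^2+D(\y)}},\qquad G(\y)=\frac12\sum_i a_i(1-y_i^2+b_iy_i).
\end{align}
Let $I(\y)=[0,\delta(\y)]$ if $G(\y)\le0$, and $I(\y)=[-\delta(\y),0]$ otherwise. One run consists of the following steps.
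\begin{enumerate}
\item Draw $j$ with probabilities $w_j=2^{-j-1}$ for $0\le j<J$ and $w_J=2^{-J}$. Draw $\x$ from $\nu_j$.
\item If $j=J$, return $\y=\x$ and $L=\ind_{(\y\in\mathcal A_J)}f(T(\y))\nu_0(\y)/(w_J\nu_J(\y))$.
\item If $j<J$, draw $s$ from the density $f$ and put $t=(s-T(\x))/D(\x)$. If some $1+ta_i\le0$, return $L=0$. Otherwise, return $\y=\Psi_t\x$ and
\begin{align}\label{e:weight}
L=\ind_{(\y\in\mathcal A_j,\ t\in I(\y))}\,\frac{d_t\,\nu_0(\y)}{w_j\,\delta(\y)\,D(\x)\,\nu_j(\x)} .
\end{align}
\end{enumerate}
Only the selected $\mathcal Z_j$ is evaluated, so a run takes $\mathcal O(N)$ operations.

\begin{proposition}\label{p:bounded}
For every form, the pair $(\y,L)$ is a weighted sample, and
\begin{align}\label{e:bounded}
L\le C/\sigma\le125\,C\,p .
\end{align}
Moreover, if $\psi,\bar\psi\ge0$ are measurable and $\psi(\Psi_t\x)\le\bar\psi(\x)$ for all $\x$ and all $|t|\le1/(3\sigma)$, then
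\begin{align}\label{e:transfer}
\E_\star[\psi]\le C\big(\E_0[\bar\psi^2]\big)^{1/2}.
\end{align}
\end{proposition}
\begin{proof}
\emph{Step 1: unbiasedness.} If $t\in I(\y)$, then $|ta_i|\le\sqrt2/3<1/2$. Hence $\x=\Psi_t^{-1}\y$ exists, and
\begin{align}\label{e:Dxy}
\tfrac23D(\y)\le D(\x)\le2D(\y).
\end{align}
For $j<J$, apply Proposition \ref{p:change} with $F=T$, $\nu=\nu_j$, and $g=f$. It shows that \eqref{e:weight} is the ratio of
\begin{align*}
f(T(\y))\,\nu_0(\y)\,\ind_{(\y\in\mathcal A_j)}\,\ind_{(t\in I(\y))}/\delta(\y)
\end{align*}
to $w_jq(\y,t)$, and that $q$ is positive wherever this function is. Since $I(\y)$ has length $\delta(\y)$, the index $j$ contributes $p\,\E_\star[\psi\ind_{\mathcal A_j}]$ to $\E[L\psi(\y)]$. The same holds for $j=J$. Summing over $j$ gives \eqref{e:valid}.

\emph{Step 2: the normalizing constants.} Let $j\ge1$. We have $-\log k_i\le1/k_i-1$ and
\begin{align*}
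z_i-1+\frac1{k_i}=-\frac{z_i^2(1-2z_i)}{k_i}\le-\frac25\cdot\frac{z_i^2}{1+|z_i|}.
\end{align*}
To check the last inequality, recall that $z_i\le1/4$ because $a_i<1$. If $z_i\le0$, then $(1-2z_i)(1+|z_i|)\ge k_i$. If $0\le z_i\le1/4$, this product is at least $5/8$ and $k_i\le11/8$.

Put $\varrho=\eta_j\sqrt v\ge2^j/8-1/4$. Then $\sum_i(1+b_i^2)z_i^2\ge\varrho^2$ and $|z_i|\le\sqrt2\varrho$. By \eqref{e:Z},
\begin{align*}
\log\mathcal Z_j\le-\frac{\varrho^2}{5(1+\sqrt2\varrho)}\le-\frac{\varrho-1}{10}\le\frac18-\frac{2^j}{80}.
\end{align*}
As $\mathcal Z_0=1$, we conclude that
\begin{align}\label{e:Zbound}
\mathcal Z_j\le2\exp(-2^j/80),\qquad0\le j\le J .
\end{align}

\emph{Step 3: a pointwise bound.} We claim that
\begin{align}\label{e:point}
L\le\frac{C\,4^j}{w_j\sigma}\,\frac{\nu_0(\x)}{\nu_j(\x)}\,\ind_{(H_j(\x)\le1)} .
\end{align}
Suppose that $j<J$ and $L>0$. For $|z|\le1/2$, we have
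\begin{align*}
\log(1+z)\le z,\qquad (1+z)^{-1}-1\le-z+2z^2,\qquad |(1+z)^{-1/2}-1+z/2|\le z^2 .
\end{align*}
Using these inequalities with $z=ta_i$, we get
\begin{align*}
\log\frac{d_t\,\nu_0(\y)}{\nu_0(\x)}
&=\sum_i\left[\tfrac12\log(1+ta_i)+\tfrac12(x_i^2-y_i^2)-b_i(x_i-y_i)\right]\\
&\le tG(\y)+t^2\sum_i a_i^2\left(y_i^2+|b_iy_i|\right)\\
&\le tG(\y)+t^2\left(3D(\y)+v/2\right)\le\tfrac13 ,
\end{align*}
because $tG(\y)\le0$ and $|t|\le\delta(\y)$. Next, \eqref{e:Dxy} and $D(\y)>4^{-j-1}\sigma^2$ give
\begin{align*}
\frac1{\delta(\y)D(\x)}\le\frac{9\sqrt{\sigma^2+D(\y)}}{2D(\y)}\le\frac{C\,4^j}\sigma .
\end{align*}
Since $T(\y)\le m+1$, relations \eqref{e:linear} and \eqref{e:Dxy} imply $T(\x)-m\le1+\frac23\sqrt{D(\y)}$. Also $\eta_j\sqrt{D(\y)}\le1/8$ on $\mathcal A_j$. Therefore $H_j(\x)\le\frac14+\frac1{12}+\frac1{16}<1$, which proves \eqref{e:point} for $j<J$. If $j=J$ and $L>0$, the same bound on $H_J(\x)$ holds, and \eqref{e:point} follows from $f\le1\le2^J/\sigma$.

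\emph{Step 4: conclusion.} On $\{H_j\le1\}$, we have $\nu_0/\nu_j\le e\mathcal Z_j$. Thus \eqref{e:point} and \eqref{e:Zbound} give $L\le C8^j\mathcal Z_j/\sigma\le C/\sigma$, and Proposition \ref{p:lower} completes \eqref{e:bounded}. The same density bound gives $\PP_0(H_j\le1)\le e\mathcal Z_j$. By \eqref{e:valid}, \eqref{e:point}, and the Cauchy--Schwarz inequality,
\begin{align*}
p\,\E_\star[\psi]\le\frac C\sigma\sum_{j=0}^J4^j\,\E_0[\bar\psi\ind_{(H_j\le1)}]
\le\frac C\sigma\big(\E_0[\bar\psi^2]\big)^{1/2}\sum_{j=0}^J4^j\sqrt{\mathcal Z_j}.
\end{align*}
The last sum is at most $C$ by \eqref{e:Zbound}, so Proposition \ref{p:lower} yields \eqref{e:transfer}.
\end{proof}

\subsection{Vanishing relative error}
We now build a sampler whose weight is nearly constant but which misses a small part of the event. The sampler of Section \ref{s:bounded} accounts for that part, in the spirit of defensive IS \cite{Hesterberg}. Let $\bm c=\bm a/\sqrt v$ and $\varepsilon=\max_i|c_i|$, so that
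\begin{align}\label{e:norm}
\sum_i c_i^2\left(b_i^2+\tfrac12\right)=1,\qquad \varepsilon^2=2/\kappa\le2 .
\end{align}
Define
\begin{align}
U(\x)=\frac{T(\x)-m}{\sqrt v},\qquad \bm V(\x)=\tfrac12\,\bm c\circ(\x+\bm b),\qquad \widetilde\Psi_t\x=\x+t\bm V(\x).
\end{align}
Then $U(\widetilde\Psi_t\x)=U(\x)+t\Gamma(\x)+t^2Q(\x)$, where
\begin{align}\label{e:Gamma}
\Gamma=\bm V\cdot\nabla U=2|\bm V|^2-(\bm c\circ\bm b)\cdot\bm V,\qquad Q=\frac12\sum_i c_iV_i^2 .
\end{align}
Put
\begin{gather}
B=|\bm V|^2+\tfrac14|\bm c|^2,\qquad \Delta=\varepsilon+|\Gamma-1|+|B-1|,\\
\mathcal G=\left\{(\x,t):(1+|t|)^3\Delta(\x)\le\tfrac14\right\}.
\end{gather}
On $\mathcal G$, we have $\varepsilon|t|\le1/4$ and $|Q|\le\varepsilon B/2\le5\varepsilon/8$. Hence
\begin{align}\label{e:slope}
|\Gamma(\x)+2tQ(\x)-1|\le(1+|t|)^3\Delta(\x)\le\tfrac14 ,
\end{align}
and Proposition \ref{p:change} applies to $U$, $\widetilde\Psi_t$, and $\mathcal G$. Let $\mathcal G'$ be the corresponding image set. For the value of $U$, we use the truncated Gaussian density
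\begin{align}
g(u)=\frac{f(m+\sqrt v\,u)\,\phi(u)}{p_0},\qquad p_0=e^{v/2-1}\,\Phi\left(\frac1{\sqrt v}-\sqrt v\right).
\end{align}
One run consists of the following steps.
\begin{enumerate}
\item Draw $\x$ from $\nu_0$ and, independently, $u$ from $g$. If the quadratic equation $U(\widetilde\Psi_t\x)=u$ has no root with $(\x,t)\in\mathcal G$, set $L_1=0$. Otherwise, set $\y=\widetilde\Psi_t\x$ and
\begin{align}\label{e:L1}
L_1=p_0\,\frac{\phi(t-u)}{\phi(u)}\,\frac{\nu_0(\y)}{\nu_0(\x)}\,\frac{\prod_i(1+tc_i/2)}{\Gamma(\x)+2tQ(\x)} .
\end{align}
\item Independently, generate $(\y',L)$ as in Section \ref{s:bounded}. If $L=0$, set $L_2=0$. Otherwise, draw $t'\sim\mathcal N(U(\y'),1)$ and set $L_2=L\,\ind_{((\y',t')\notin\mathcal G')}$.
\item Return $W=K(L_1+L_2)$.
\end{enumerate}
Since $\widetilde\Psi_t$ acts coordinatewise, all steps, including the membership test, take $\mathcal O(N)$ operations.

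We make one exception, for very small ellipsoids. For a positive form, let
\begin{align}
\omega=|\bm\alpha|\sqrt{\frac{\gamma_0}{\lambda_N}}+\frac{\gamma_0}{2\lambda_N},
\end{align}
and let $\omega=\infty$ for other forms. If $\omega^2\le1/\kappa$, we instead draw $\x$ uniformly from $\mathcal E=\{\x:\sum_i\lambda_ix_i^2\le\gamma_0\}$ and return $W=\operatorname{vol}(\mathcal E)\prod_i\phi(x_i-\alpha_i)$. This also takes $\mathcal O(N)$ operations.

\begin{proposition}[Main result]\label{p:main}
There is an absolute constant $C$ such that, for every dimension, form, mean, and threshold with $P>0$, the above estimator satisfies
\begin{align}
\E[W]=P,\qquad 0\le W\le CP,\qquad \frac{\E[W^2]}{P^2}\le1+C\min\left\{\frac1\kappa,\ \omega^2\right\}.
\end{align}
In particular, for a positive form, with $r$ and $n$ as in Remark \ref{r:kappa},
\begin{align}\label{e:mainpos}
\frac{\E[W^2]}{P^2}\le1+C\min\left\{\frac1r,\ \frac1n,\ \omega^2\right\}.
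\end{align}
\end{proposition}
\begin{proof}
For a positive form, $\big|\bm\alpha\cdot\x-|\x|^2/2\big|\le\omega$ on $\mathcal E$. Therefore
\begin{align}\label{e:flat}
e^{-2\omega}\le\frac{\operatorname{vol}(\mathcal E)\prod_i\phi(x_i-\alpha_i)}{P}\le e^{2\omega},\qquad \x\in\mathcal E .
\end{align}
This settles the exceptional case, in which $\omega\le1$. In the remaining case, we show that $L_1+L_2$ has mean $p$, is at most $Cp$, and has variance at most $Cp^2\varepsilon^2$.

\emph{Step 1: unbiasedness.} Extend $\PP_\star$ to pairs $(\y,t)$ by letting $t\sim\mathcal N(U(\y),1)$ given $\y$. By \eqref{e:q}, the weight \eqref{e:L1} equals $f(T(\y))\nu_0(\y)\phi(t-U(\y))/q(\y,t)$, and $q$ is positive on $\mathcal G'$ wherever the numerator is. Together with Proposition \ref{p:bounded}, this gives
\begin{align}\label{e:split}
\E[L_1]=p\,\PP_\star\big((\y,t)\in\mathcal G'\big),\qquad \E[L_2]=p\,\PP_\star\big((\y,t)\notin\mathcal G'\big).
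\end{align}

\emph{Step 2: moment estimates.} By \eqref{e:norm}, $\Gamma$ and $B$ have mean $1$ under $\nu_0$. Their variances are, respectively,
\begin{align*}
\sum_i c_i^4\left(\tfrac94b_i^2+\tfrac12\right)\le\tfrac94\varepsilon^2,\qquad \sum_i c_i^4\left(b_i^2+\tfrac18\right)\le\varepsilon^2 .
\end{align*}
Under $\nu_0$, we also have $\|U\|_2=1$, and $\Lambda(\x)=|\bm c\circ\x|^2$ satisfies $\|\Lambda\|_2\le\sqrt3\sum_ic_i^2(1+b_i^2)\le2\sqrt3$. By hypercontractivity \cite[Ch. 5]{Janson}, a polynomial $F$ of degree at most two in Gaussian RVs satisfies $\|F\|_k\le(k-1)\|F\|_2$ for $k\ge2$. Hence, with constants $C_k$ depending only on $k$,
\begin{align}\label{e:mom}
\|U\|_k+\|\Lambda\|_k\le C_k,\qquad \|\Delta\|_k\le C_k\,\varepsilon\qquad\text{under }\nu_0 .
\end{align}
The function $u\mapsto f(m+\sqrt v\,u)$ is at most $1$, has integral $1/\sqrt v$, and is at least $e^{-2}$ on $[-1/\sigma,0]$. Since $(1+|u|)^k\phi(u)$ is both bounded and integrable, it follows that
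\begin{align}\label{e:g}
\frac1{C\sigma}\le p_0\le\frac C\sigma,\qquad \int(1+|u|)^kg(u)\,du\le C_k .
\end{align}
In particular, $p_0\le Cp$ by Proposition \ref{p:lower}.

\emph{Step 3: the weight $L_1$.} Suppose that a root is found, and write $L_1=p_0e^\ell/(\Gamma+2tQ)$, with all functions evaluated at $\x$. Then
\begin{align*}
\ell=tu-\frac{t^2}2-t(\x-\bm b)\cdot\bm V-\frac{t^2}2|\bm V|^2+\sum_i\log\left(1+\frac{tc_i}2\right).
\end{align*}
Substituting $(\x-\bm b)\cdot\bm V=U+\frac12\sum_ic_i$ and $u=U+t\Gamma+t^2Q$ cancels the linear terms:
\begin{align*}
\ell=t^2(\Gamma-1)-\frac{t^2}2(B-1)+t^3Q+\sum_i\left[\log\left(1+\frac{tc_i}2\right)-\frac{tc_i}2+\frac{t^2c_i^2}8\right].
\end{align*}
The last sum is at most $\sum_i|tc_i/2|^3\le\varepsilon|t|^3/4$ in absolute value. Thus $|\ell|\le(1+|t|)^3\Delta\le1/4$. With \eqref{e:slope}, this gives $L_1\le Cp_0\le Cp$ and
\begin{align}\label{e:close}
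|L_1/p_0-1|\le C(1+|t|)^3\Delta(\x).
\end{align}

Let $R=(1+2|u-U(\x)|)^3\Delta(\x)$. The sections of $\mathcal G$ are symmetric intervals, on which $t\mapsto U(\widetilde\Psi_t\x)$ has derivative at least $3/4$. Hence any admissible root satisfies $|t|\le2|u-U(\x)|$, and the right side of \eqref{e:close} is at most $CR$. If $R\le1/4$, the section contains all $t$ with $|t|\le2|u-U(\x)|$, so a root exists. Failure therefore implies $|L_1/p_0-1|=1<4R$. In both cases $|L_1-p_0|\le Cp_0R$. By H\"older's inequality, \eqref{e:mom}, and \eqref{e:g},
\begin{align}\label{e:var1}
\Var[L_1]\le\E[(L_1-p_0)^2]\le Cp_0^2\,\E[R^2]\le Cp^2\varepsilon^2 .
\end{align}

\emph{Step 4: the part that is missed.} By \eqref{e:Gamma} and $|\bm c\circ\bm b|\le1$, any two points $\x,\y$ satisfy
\begin{align}\label{e:lip}
|\Delta(\x)-\Delta(\y)|\le|\bm V(\x)-\bm V(\y)|\,\big(1+3|\bm V(\x)|+3|\bm V(\y)|\big).
\end{align}
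Suppose that $(1+|t|)^4\Delta(\y)\le1/52$. Then $\varepsilon|t|\le1/4$, so $\x=\widetilde\Psi_t^{-1}\y$ exists. We have $|\bm V(\y)|^2\le B(\y)\le5/4$ and $V_i(\y)=(1+tc_i/2)V_i(\x)$. Consequently, both vectors have norm at most $2$, and their distance is at most $\varepsilon|t|$. By \eqref{e:lip}, $\Delta(\x)\le13(1+|t|)\Delta(\y)$, so $(\y,t)\in\mathcal G'$. Markov's inequality, followed by integration over $t$, now gives
\begin{align}\label{e:miss}
\PP_\star\big((\y,t)\notin\mathcal G'\big)\le C\,\E_\star\big[(1+|t|)^8\Delta(\y)^2\big]\le C\,\E_\star[\psi],\qquad \psi=(1+|U|)^8\Delta^2 .
\end{align}

We bound $\E_\star[\psi]$ with \eqref{e:transfer}. Let $\y=\Psi_t\x$ be a scaling from Section \ref{s:bounded}, with $|t|\le1/(3\sigma)$. Since $\Lambda=2D/v$, relation \eqref{e:linear} gives $|U(\y)-U(\x)|\le\Lambda(\x)$. Also $|y_i-x_i|\le|ta_ix_i|\le\varepsilon|x_i|$, so $|\bm V(\y)-\bm V(\x)|\le\varepsilon\sqrt{\Lambda(\x)}$. As $2|\bm V(\x)|\le1+\sqrt{\Lambda(\x)}$, inequality \eqref{e:lip} yields $\Delta(\y)\le\Delta(\x)+C\varepsilon(1+\Lambda(\x))$. We may therefore take
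\begin{align*}
\bar\psi=(1+|U|+\Lambda)^8\big(\Delta+C\varepsilon(1+\Lambda)\big)^2 .
\end{align*}
By \eqref{e:mom} and H\"older's inequality, $\E_0[\bar\psi^2]\le C\varepsilon^4$. Hence the probability in \eqref{e:miss} is at most $C\varepsilon^2$.

\emph{Step 5: conclusion.} By \eqref{e:bounded}, $L_2\le Cp$. By \eqref{e:split} and Step 4, $\E[L_2^2]\le Cp\,\E[L_2]\le Cp^2\varepsilon^2$. Since $L_1$ and $L_2$ are independent, \eqref{e:var1} gives $\Var[L_1+L_2]\le Cp^2/\kappa$. Finally, \eqref{e:mainpos} follows from Remark \ref{r:kappa}.
\end{proof}

\begin{remark}
In the regime of \cite{BAT}, where a positive form is fixed and $\gamma_0\to0$, the relative variance is $\mathcal O(\gamma_0)$, and $\mathcal O(\gamma_0^2)$ if $\bm\mu=\bm0$. If the forms are truncations of one sequence $\lambda_1\ge\lambda_2\ge\dots>0$ with means $\alpha_1,\alpha_2,\dots$, the relative variance tends to zero uniformly in $N$. Indeed, fix $k$. Once $\gamma_0\le k\lambda_k/2$, we have $n\ge k$ for all $N\ge k$, while $\omega\to0$ for each of the finitely many $N<k$.
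\end{remark}

\begin{remark}
Bounded weights give exact conditional sampling. Run the sampler of Section \ref{s:bounded} and accept $\y$ with probability $\sigma L/C$, with $C$ as in \eqref{e:bounded}. By \eqref{e:valid}, an accepted point has density $\nu_\star$, and the acceptance probability is at least $1/(125C)$. Thus $\bm Z$ can be drawn exactly, given $S_N\le\gamma_0$, in $\mathcal O(N)$ expected operations, uniformly over all parameters.
\end{remark}

\begin{remark}
The constants produced by the proofs of Propositions \ref{p:bounded} and \ref{p:main} are large, and we have not optimized them. For a positive form of moderate dimension, Proposition \ref{p:17} is the more useful guarantee. We do not claim that the rate $1/\kappa$ is optimal.
\end{remark}

\section{Performance Comparison}\label{s:compare}
The comparisons in this section are analytical; we report no simulations.

\subsection{Comparison with MC}
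By \eqref{e:rmse}, naive MC needs $(1-P)/(P\epsilon^2)$ runs to reach a relative root mean square error $\epsilon$. For positive forms, the estimator \eqref{e:line} needs at most $\lceil16/\epsilon^2\rceil$ runs. The accuracy target used in \cite{BAT} is $1.96\,\epsilon=5\%$, and $24{,}587$ runs meet it for every positive form, mean, and threshold.

The test cases of \cite{BAT} have $[\bm\Sigma]_{ij}=\rho_1^{|i-j|}$ and $[\bm\Sigma_X]_{ij}=\rho_2^{|i-j|}$, with $\rho_1,\rho_2\in(0,1)$. The spectrum of such a Toeplitz matrix lies between $(1-\rho)/(1+\rho)$ and its reciprocal. Hence $\lambda_1/\lambda_N$ is bounded independently of $N$, and $r\ge N(\lambda_N/\lambda_1)^2$ is of order $N$. By \eqref{e:mainpos}, a single run has relative variance $\mathcal O(1/N)$. The total sampling cost for accuracy $\epsilon$ is then $\mathcal O(N+\epsilon^{-2})$, with a constant that depends only on $\rho_1$ and $\rho_2$.

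\subsection{Comparison with other baselines}
The scheme of \cite{BAT}, exponential tilting, and the cross-entropy method over a Gaussian family all sample from one Gaussian density. However that density is tuned, its error grows with $N$.

\begin{proposition}\label{p:gauss}
For a positive form, let $W$ be the usual IS estimator of $P$ based on any Gaussian biased density on $\mathbb R^N$. Then
\begin{align}
\frac{\E[W^2]}{P^2}\ge e^{-1-4\omega}\sqrt{\pi N}.
\end{align}
\end{proposition}
\begin{proof}
Map the event affinely onto the unit ball, whose volume is $V_N=\pi^{N/2}/(N/2)!$. In these coordinates, the biased density $q$ is still Gaussian. By \eqref{e:flat}, the conditional density $h$ is at least $e^{-2\omega}/V_N$ on the ball. If $\bm w$ is uniform on the ball, Jensen's inequality gives
\begin{align*}
\frac{\E[W^2]}{P^2}=\int\frac{h^2}q\ge\frac{e^{-4\omega}}{V_N}\exp\big(-\E[\log q(\bm w)]\big).
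\end{align*}
The vector $\bm w$ has mean zero and covariance $\bm I/(N+2)$. Among Gaussian densities, $-\E[\log q(\bm w)]$ is minimized by matching these moments, and the minimum is $\frac N2\log\frac{2\pi e}{N+2}$. The claim follows from $(N/2)!\ge\sqrt{\pi N}\,(N/(2e))^{N/2}$ and $(1+2/N)^{N/2}\le e$.
\end{proof}

\begin{remark}
For non-centered vectors, the bound stated in \cite[Prop. 2]{BAT} is $\prod_i\pi e/\alpha_i^2$. This constant needs a correction, since it is below $1$ for large means. With the expansion $\PP(|Z_i+\alpha_i|\le s)\sim2s\,\phi(\alpha_i)$ as $s\to0$, the argument of \cite{BAT} gives $(\pi e/2)^Ne^{|\bm\alpha|^2}$. Its conclusion of bounded relative error for a fixed form is unaffected.
\end{remark}

\section{Conclusion}
Tail probabilities of Gaussian quadratic forms can be estimated without bias, at linear cost per run, with a relative error bounded by an absolute constant. For the left tail of a positive form, a closed-form estimator has relative second moment at most $17$. For arbitrary forms, the weights can be bounded by an absolute multiple of the probability, and the relative variance can be made to decrease with the effective dimension. Neither guarantee is attainable with a Gaussian biased density.

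\end{document}
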